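# Stable Inference of Regular LISP Programs Needs Exponentially Many Short Examples in the Worst Case

Claude

*Autonomous unpublished manuscript*

*Abstract*—Biermann's optimality theorem for the enumerative synthesis of regular LISP programs is strengthened to a quantitative one. Consider any deterministic synthesizer whose answer depends only on the set of examples given, agrees with those examples, and is not changed by examples it already handles correctly. It is shown that a worst-case user can correct such a synthesizer $2^{\Omega(\ell^{1/4})}$ times, using inputs of at most $\ell$ atoms and a regular target program of size $O(\ell^3)$. The synthesizer may use unlimited computation and any output language. Enumeration is therefore optimal among such synthesizers up to a polynomial in the exponent. Majority voting, which lacks only the last property, needs polynomially many corrections.

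## I. INTRODUCTION

A person who programs by example runs the current program, finds an input on which it is wrong, and supplies the right output. The cost to this person is the number of corrections needed. Three properties of the synthesizer are natural to request:

1) its answer should depend on which examples were given, but not on their order;
2) its answer should agree with all of those examples (soundness);
3) an example that is already handled correctly should not change the answer (stability).

Biermann [3] obtained all three for the regular LISP programs with an algorithm A1 that returns the first program in an enumeration which fits the examples. His main results, adapted from Gold [9], are that A1 converges (Theorem 5 of [3]) and that no sound, complete, and stable algorithm is more input efficient (Theorem 6 of [3]).

The second result compares A1 only with algorithms that reach the same answers from subsets of the same examples, and it bounds no number of examples. For a target of size $n$, A1 is guaranteed only to need at most $2^{O(n\log n)}$ corrections. The question remains whether another algorithm with properties 1)–3), perhaps writing in a richer language, could always manage with polynomially many.

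This paper shows that none can, even when all examples are short. Every such algorithm needs $2^{\Omega(n^{1/12})}$ corrections in the worst case for targets of size at most $n$ and inputs of at most $n$ atoms. The targets merely evaluate linear threshold functions with small integer weights, so the result also applies to that class.

Without stability, majority voting among $m$ programs needs only $\log_2 m$ corrections (Barzdin and Freivalds [2], Littlestone [13]). Much larger lower bounds are known when the answers are confined to a prescribed class (Angluin [1]; see also [8]), but they do not apply to unrestricted answers. Lange and Zeugmann [11] study the effect of property 1) on what can be learned. Lemay, Maneth, and Niehren [12] learn top-down tree transducers on a given domain from polynomially many examples, but those examples must be well chosen.

The closest earlier result known to me is Theorem B of Chase, Chornomaz, Moran, and Yehudayoff [6]. If the nonempty subsets of an $m$-element set are colored so that disjoint subsets receive different colors, then some chain receives $\lfloor m/2\rfloor+1$ colors. Coloring a set of programs by the synthesizer's answer on their common examples yields $\lfloor m/2\rfloor$ corrections, provided every split of the programs is made by some input. This takes exponentially many inputs, so the bound is at most linear in the input length. Recent bounds on the topological index of a finite class by a product of logarithms [4], [18] suggest that this method cannot give a superpolynomial bound. The proof below uses Gaussian hypercontractivity instead.

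## II. AN OUTLINE OF THE METHOD

Suppose a stable algorithm never needs more than $M$ corrections. Then each of its answers is determined by at most $M$ examples, and its answer changes at most $M$ times as examples are added or deleted monotonically.

The examples used here have a direction $u$ and a numerical tag $\theta$. The target ignores the tag. A random point assigns a height to each direction, and it generates the examples whose tags lie below that height. The points are grouped into nested neighborhoods whose scale doubles at each level.

If one program is the answer on a noticeable part of a neighborhood, it must handle every tag up to the greatest height possible there, in all but a few directions. It then handles the examples that determine the answers in nearby neighborhoods, and stability forces those answers to coincide. After $O(\log M)$ doublings, one program handles two contradictory examples.

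The exceptional directions are dealt with by deleting them until the answers stop changing. The deletions vary from place to place, and a deletion in one neighborhood forces deletions in others. The main difficulty is to show that this does not spread to every direction.

Section III states the theorem and Section IV constructs the targets. Section V builds the example sets and Section VI completes the proof. The bound on the spread of deletions is proved in the Appendix.

## III. STABLE SYNTHESIS ALGORITHMS

A program *reproduces* the example $(X,Y)$ if it yields $Y$ on input $X$. Programs that reproduce the same examples will be regarded as equal. A finite set of examples is *realizable* in a class $C$ if one member of $C$ reproduces all of it.

A *synthesis algorithm* $A$ is any function from realizable sets to deterministic programs, which may be partial. It need not be computable, and its answers need not belong to $C$.

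- $A$ is *sound* if $A(S)$ always reproduces $S$.
- $A$ is *stable* if $A(S')=A(S)$ whenever $S\subseteq S'$, the set $S'$ is realizable, and $A(S)$ reproduces $S'$.

A *correction sequence* for $P\in C$ is a sequence $e_1,e_2,\ldots$ of examples of $P$ such that, for each $i$, the program $A(\{e_1,\ldots,e_{i-1}\})$ does not reproduce $e_i$.

Regular LISP programs are as defined in [3]. The *size* of one is its number of transitions plus the number of CAR and CDR operations in its predicates.

**Theorem 1:** There is a constant $c>0$ such that, for every sufficiently large $\ell$, there is a class $C_\ell$ of $2^{O(\ell\log\ell)}$ regular LISP programs of size $O(\ell^3)$ with the following property. For every synthesis algorithm that is sound and stable over $C_\ell$, some member of $C_\ell$ has a correction sequence of length greater than $2^{c\ell^{1/4}}$. Every input in this sequence has at most $\ell$ atoms, and every output is an atom.

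**Corollary 1:** For regular targets of size at most $n$ and inputs of at most $n$ atoms, the worst-case number of corrections is

1) $2^{O(n\log n)}$ for A1, when programs are enumerated by size;
2) $2^{\Omega(n^{1/12})}$ for every sound and stable algorithm;
3) $O(n\log n)$ for a sound algorithm that is not required to be stable.

**Proof:** Up to renaming of components there are $2^{O(n\log n)}$ targets. Each correction advances A1 in the enumeration, and A1 never passes the target. This gives 1). Theorem 1 with $\ell$ a small multiple of $n^{1/3}$ gives 2). For 3), use the voting method of [2], [13]: on input $X$, return $Y$ if more than half of the targets that fit the examples do so. Each correction eliminates at least half of those targets. This completes the proof.

Only the following consequences of stability will be needed. Part 1) is the usual passage from a mistake bound to a compression set [7], and part 3) is the non-clashing condition of [10].

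**Lemma 1:** Restrict attention to any fixed set of inputs. Suppose $A$ is sound and stable and has no correction sequence longer than $M$.

1) Every realizable $S$ has a subset $B$, called a *basis*, with $|B|\le M$ and $A(B)=A(S)$.
2) The answer changes at most $M$ times along any chain $S_0\subseteq S_1\subseteq\cdots\subseteq S_r$ of realizable sets.
3) If $B_1\cup B_2$ is realizable, $A(B_1)$ reproduces $B_2$, and $A(B_2)$ reproduces $B_1$, then $A(B_1)=A(B_2)$.

**Proof:** Begin with $B$ empty. In stage $i$, as long as $A(B)$ fails on some member of $S_i$, add such a member to $B$. The added examples form a correction sequence, so there are at most $M$ of them. At the end of stage $i$, stability gives $A(B)=A(S_i)$. This proves 1) and 2). In 3), both programs equal $A(B_1\cup B_2)$ by soundness and stability. This completes the proof.

## IV. A CLASS OF REGULAR LISP PROGRAMS

Let $J$ be a large even integer and put $d=10^8J^4$. All estimates below are for sufficiently large $J$.

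Encode the sign $+1$ by an atom and $-1$ by a pair of atoms. For $x\in\{-1,1\}^d$ and an integer $0\le\theta<2^{2J}$, let $X(x,\theta)$ be the S-expression

$$(a_1\cdot(a_2\cdot\ \cdots\ (a_d\cdot((Y_+\cdot Y_-)\cdot W))\cdots)).$$

Here $a_i$ encodes $x_i$, the expression $W$ encodes the $2J$ bits of $\theta$ in the same way, and $Y_+$ and $Y_-$ are fixed atoms. All atoms are distinct and non-NIL, as [3] requires. There are at most $3d$ of them.

For each $z\in\mathbb Z^d$ with $\|z\|_1\le d^2$, define a program $P_z$ with initial component $F_{1,0}$:

```
(F[i,k] X)   = (COND ((ATOM (CAR X)) (F[i+1,k+z_i] (CDR X)))
                     (T              (F[i+1,k-z_i] (CDR X))))
(F[d+1,k] X) = (PLUS  (CAR X))      for k > 0
(F[d+1,k] X) = (MINUS (CAR X))      for k <= 0
(PLUS X)     = (ID (CAR X))
(MINUS X)    = (ID (CDR X))
(ID X)       = X
```

The first line applies for $1\le i\le d$. Only reachable components are included, and for these $|k|\le d^2$.

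The predicates form chains, and neither CONS nor NIL occurs, so $P_z$ is regular. Its size is $O(d^3)$. On $X(x,\theta)$ it yields $Y_+$ if $\langle z,x\rangle>0$ and $Y_-$ otherwise. There are at most $(2d^2+1)^d$ such programs.

**Theorem 2:** Every algorithm that is sound and stable over the programs $P_z$ has a correction sequence of length greater than $2^{J/2}$ whose inputs are of the form $X(x,\theta)$.

Theorem 1 follows by taking the largest even $J$ with $3d\le\ell$. For the rest of the paper, suppose that Theorem 2 fails for some algorithm $A$. Then Lemma 1 applies with $M=2^{J/2}$. Fix one basis for each realizable set.

Choose a maximal set $U_+$ of unit vectors $x/\sqrt d$, with $x\in\{-1,1\}^d$, such that distinct members satisfy $|\langle u,v\rangle|\le1/2$. By Hoeffding's inequality, each member excludes at most a fraction $2e^{-d/8}$ of the candidates. Hence $|U_+|\ge e^{d/8}/2$. The members of $U=U_+\cup(-U_+)$ will be called *directions*.

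For $u=x/\sqrt d\in U_+$, define the examples

$$e(u,\theta)=(X(x,\theta),Y_+),\qquad e(-u,\theta)=(X(x,\theta),Y_-).$$

For every direction $u$, the program $P_z$ reproduces $e(u,\theta)$ whenever $\langle u,z\rangle>0$. No program reproduces both $e(u,0)$ and $e(-u,0)$.

## V. THE GENERATION OF EXAMPLE SETS

The following parameters will be used:

$$H=2J^{3/2},\qquad N=8M,\qquad \alpha=\frac1{10J},\qquad \eta=e^{-J},$$

$$\lambda=\frac23+\frac1J,\qquad \sigma=\sqrt{1-\tfrac54\lambda^2},\qquad p_j=\exp\!\big(-44J^3(1+12/J)^j\big)\quad(0\le j\le J).$$

Note that $\sigma<2/3$ and $p_j\le p_0=e^{-11H^2}\le\eta$.

Standard Gaussian measure in any dimension is written $\gamma$. Two standard Gaussian vectors are *$\rho$-correlated* if the second is $\rho$ times the first plus $\sqrt{1-\rho^2}$ times an independent standard Gaussian vector. All sets whose measure is taken are Borel, by Fubini's theorem and the finiteness of the set of examples.

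### Points and heights

A *node of level $j$* is a tuple $(g_j,\ldots,g_J)$ of vectors in $\mathbb R^d$. Its parent is obtained by dropping its first vector. The empty tuple, of level $J+1$, is the *root* and has measure one. The nodes $\omega=(g_0,\ldots,g_J)$ of level zero are called *points*. A *random point below* a node is obtained by filling in the missing vectors with independent standard Gaussians.

For a direction $u$ and a point $\omega$, put $b_{-1}=0$ and

$$b_j=\min\{H,\ \langle u,g_j\rangle+b_{j-1}/2\},\qquad 0\le j\le J.$$

The *height* is $b(u,\omega)=b_J$. If $y$ is a node of level $j+1$, its *ceiling* $c_y(u)$ is the value of $b_J$ obtained by starting the recursion from $b_j=H$. The ceiling of the root is $H$. The recursion is monotone, and each step at least halves differences.

### Deletions

For $\nu,g\in\mathbb R^d$, let $\mu_{\nu,g}$ be the distribution of

$$\lambda(g+\nu/2)+\sigma w,$$

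where $w$ is a standard Gaussian vector. A set $R$ of nodes is *closed* if it obeys two rules for every node $y$ of level $j+1$.

- **Rule 1** ($0\le j\le J$): If $\gamma\{g:(g,y)\in R\}>p_j$, then $y\in R$.
- **Rule 2** ($1\le j\le J$): If $\mu_{\nu,g}\{g':(g',y)\in R\}>\eta$, then $(\nu,g,y)\in R$.

The rules are monotone and their inequalities are strict. Applying them countably many times to a set $K$ therefore produces its least closed superset $\operatorname{cl}(K)$. The *weight* of $K$ is the sum, over all levels, of the measure of its nodes at that level.

**Lemma 2:** Let $\delta=\prod_{j=0}^J(p_j/4)$. If $K$ has weight less than $\delta$, then $\operatorname{cl}(K)$ does not contain the root.

The proof appears in the Appendix.

For each direction $u$ we will construct closed sets

$$\emptyset=R_u^0\subseteq R_u^1\subseteq\cdots\subseteq R_u^N.$$

The direction $u$ is *blocked* at a node at time $t$ if that node or one of its ancestors belongs to $R_u^t$.

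### The example sets

For $0\le i\le N$, put $s_i=\frac34\,2^JH+4i\sqrt d$. Then $s_i\le2^JH$. Define

$$S_i^t(\omega)=\{e(u,\theta):\ u\text{ is not blocked at }\omega\text{ at time }t,\quad 0\le\theta\le2^Jb(u,\omega)-s_i\}.$$

These sets decrease as $i$ or $t$ increases.

Call $\omega$ *tame* if $\|g_0\|$ and $\|g_J\|$ are at most $2\sqrt d$. By Chebyshev's inequality, a random point is tame with probability $1-o(1)$. For tame $\omega$, let $z(\omega)$ be $\sqrt d\,g_J$ with each coordinate rounded to the nearest integer. Then $\|z(\omega)\|_1\le2d^{3/2}+d/2\le d^2$. Moreover,

$$\langle u,g_J\rangle\ge H/4\quad\Longrightarrow\quad\langle u,z(\omega)\rangle\ge\sqrt d\,(H/4-1/2)>0.\tag{1}$$

If $e(u,\theta)\in S_i^t(\omega)$, then $3H/4\le b(u,\omega)\le\langle u,g_J\rangle+H/2$. By (1), the program $P_{z(\omega)}$ reproduces all the sets $S_i^t(\omega)$. We may therefore define, for tame $\omega$,

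$$h_i^t(\omega)=A(S_i^t(\omega)).$$

Fix $t$, $i$, and a node $y$ of positive level. A program $h$ is *popular* at $y$ if a random point $\omega$ below $y$ is tame and satisfies $h_i^t(\omega)=h$ with probability at least $\alpha$. A direction $u$ is *deficient* for $h$ at $y$ if it is not blocked at $y$ at time $t$, and $h$ fails on some $e(u,\theta)$ with $0\le\theta\le2^Jc_y(u)-s_i$.

**Lemma 3:** If the sets $R_u^t$ are closed and $h$ is popular at $y$, then fewer than $Z=\lceil e^{10H^2}\rceil$ directions are deficient for $h$ at $y$.

**Proof:** Suppose $V$ is a set of $Z$ deficient directions. Let $y$ have level $j+1$, take a random point $\omega$ below $y$, and let $v\in V$ maximize $\langle v,g_j\rangle$. Consider three events.

1) $\langle v,g_j\rangle>2H$. The variables $\langle u,g_j\rangle$, $u\in V$, have variance one and covariances at most $1/2$. Slepian's inequality [17] says that raising the covariances of a centered Gaussian vector, with variances fixed, makes its maximum stochastically smaller. Compare with $(\xi_0+\xi_a)/\sqrt2$, $1\le a\le Z$, where the $\xi_a$ are independent standard normal variables. The event fails with probability at most
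$$\Pr(\xi_0<-H)+\Pr\big(\max_{a\ge1}\xi_a<4H\big)\le e^{-H^2/2}+(1-e^{-9H^2})^Z.$$

2) $\langle v,g_k\rangle\ge-H$ for all $k<j$. Since $v$ depends only on $g_j$, this fails with probability at most $Je^{-H^2/2}$.

3) No member of $V$ is blocked at $\omega$ at time $t$. No member is blocked at $y$, so Rule 1 bounds the failure probability by $Z(J+1)p_0\le2(J+1)e^{-H^2}$.

The failure probabilities sum to less than $\alpha$. Hence all three events hold at some tame point $\omega$ with $h_i^t(\omega)=h$.

Event 2) gives $b_{j-1}\ge-2H$ in direction $v$, and event 1) then gives $b_j=H$. Thus $b(v,\omega)=c_y(v)$. By event 3) and soundness, $h$ reproduces every $e(v,\theta)$ with $0\le\theta\le2^Jc_y(v)-s_i$. This contradicts the deficiency of $v$ and completes the proof.

The deletions can now be defined by induction on $t$. Let $K_u^t$ be the set of nodes at which, for some $1\le i\le N$, the direction $u$ is deficient for a popular program at time $t$. Put

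$$R_u^{t+1}=\operatorname{cl}(K_u^0\cup\cdots\cup K_u^t).$$

**Lemma 4:**

1) Let $t<N$ and $1\le i\le N$. If $h$ is popular at $y$ for $(t,i)$, and $u$ is not blocked at $y$ at time $t+1$, then $h$ reproduces every $e(u,\theta)$ with $0\le\theta\le2^Jc_y(u)-s_i$.
2) There is a direction $u$ such that neither $u$ nor $-u$ is blocked at the root at time $N$.

**Proof:** In 1), the direction $u$ is not blocked at $y$ at time $t$, and $y\notin K_u^t$. The conclusion follows from the definition of deficiency.

For 2), at most $1/\alpha$ programs are popular at a node for each $(t,i)$. By Lemma 3, the weights of the sets $K_u^0\cup\cdots\cup K_u^{N-1}$, summed over $u$, total at most $(J+1)N^2Z/\alpha$. By Lemma 2, the number of directions blocked at the root is at most

$$\frac{(J+1)N^2Z}{\alpha\delta}\le\exp\big(44e^{12}J^4+O(J^3)\big)<\tfrac12e^{d/8}\le|U_+|.$$

So some pair $u,-u$ is untouched. This completes the proof.

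## VI. THE LOWER BOUND

For a tame point, Lemma 1 shows that $h_i^t(\omega)$ changes at most $M$ times as either index runs with the other fixed. Consequently

$$h_i^t(\omega)=h_{i-1}^t(\omega)=h_i^{t+1}(\omega)\tag{2}$$

fails for at most a fraction $2M/N=1/4$ of the pairs with $0\le t<N$ and $1\le i\le N$. By averaging, fix a pair $(t,i)$ for which the set $G_0$ of tame points satisfying (2) has measure at least $1/2$.

For $\omega\in G_0$, let $h(\omega)$ be the common value in (2), and let $B(\omega)$ be the basis of $S_i^{t+1}(\omega)$. From now on, "blocked" refers to time $t+1$.

A set $G\subseteq G_0$ is *uniform at level $j\ge1$* if the following holds for each node $y$ of level $j$. Either $G$ has no point below $y$, or $G$ has conditional measure at least $\alpha$ below $y$ and $h$ is constant on that part of $G$. Every subset of $G_0$ is considered uniform at level zero.

**Lemma 5:** Let $0\le j\le J$, let $G$ be uniform at level $j$, and let $y$ have level $j+1$. Suppose $Q_1,Q_2\subseteq G$ lie below $y$ and each has conditional measure at least $\alpha$. Then $h(\omega_1)=h(\omega_2)$ for some $\omega_1\in Q_1$ and $\omega_2\in Q_2$.

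**Proof:** *Case $j=0$.* Choose independent random points $\omega_1,\omega_2$ below $y$. They lie in $Q_1\times Q_2$ with probability at least $\alpha^2$.

Given $\omega_1\in Q_1$, no direction occurring in $B(\omega_1)$ is blocked at $y$. By Rule 1, the probability that any of these directions is blocked at $\omega_2$ is at most $Mp_0$. The same holds with the points exchanged. Since $\alpha^2>2Mp_0$, there is a pair in $Q_1\times Q_2$ for which neither happens.

Both points are tame and differ only in $g_0$, so

$$2^J|b(u,\omega_1)-b(u,\omega_2)|\le4\sqrt d=s_i-s_{i-1}$$

for all $u$. Hence $B(\omega_1)\cup B(\omega_2)$ is contained in both $S_{i-1}^t(\omega_1)$ and $S_{i-1}^t(\omega_2)$. By (2) and soundness, each of the two programs reproduces this union. Part 3) of Lemma 1 shows that they are equal.

*Case $j\ge1$.* For a point $\omega_a$ below $y$, $a=1,2$, write $g^{(a)}$ for its vector $g_j$ and $\nu^{(a)}$ for its vector $g_{j-1}$. Let $y_a=(g^{(a)},y)$. Make the orthogonal change of coordinates

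$$v_a=\frac{g^{(a)}+\nu^{(a)}/2}{\sqrt{5/4}},\qquad v_a'=\frac{\nu^{(a)}-g^{(a)}/2}{\sqrt{5/4}}.$$

Choose $v_1,v_2$ to be $\rho$-correlated with $\rho=5\lambda/4\le6/7$. Choose $v_1'$, $v_2'$, and all lower vectors independently. Each $\omega_a$ is then a random point below $y$.

Since $g^{(2)}=(v_2-v_2'/2)/\sqrt{5/4}$, the conditional distribution of $g^{(2)}$ given $\omega_1$ is $\mu_{\nu^{(1)},g^{(1)}}$. The same is true with the indices exchanged.

Borell's reverse hypercontractive inequality [5], in the two-function form of [14], states that

$$\mathbb E[f_1(v_1)f_2(v_2)]\ge\|f_1\|_{1-\rho}\,\|f_2\|_{1-\rho}$$

for nonnegative $f_1,f_2$. Take $f_a(v_a)=\Pr(\omega_a\in Q_a\mid v_a)$. As $f_a^{1-\rho}\ge f_a$, we obtain

$$\Pr(\omega_1\in Q_1,\ \omega_2\in Q_2)\ge\alpha^{2/(1-\rho)}\ge\alpha^{14}.\tag{3}$$

Fix $\omega_1\in Q_1$ and $e(u,\theta)\in B(\omega_1)$. We claim that, except with conditional probability $2\eta$,

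$$u\text{ is not blocked at }y_2\quad\text{and}\quad c_{y_2}(u)\ge b(u,\omega_1).\tag{4}$$

The direction $u$ is not blocked at $(\nu^{(1)},g^{(1)},y)$. By Rule 2, the first assertion fails with probability at most $\eta$.

For the second, let $m$ be the value of $b_j$ at $\omega_1$ in direction $u$. The recursion gives

$$m\le H,\qquad m\le\langle u,g^{(1)}+\nu^{(1)}/2\rangle+H/4.$$

Writing $g^{(2)}=\lambda(g^{(1)}+\nu^{(1)}/2)+\sigma w$, we have

$$\langle u,g^{(2)}\rangle+\frac H2\ \ge\ \lambda\Big(m-\frac H4\Big)+\frac H2+\sigma\langle u,w\rangle\ \ge\ m+\frac{3H}{4J}+\sigma\langle u,w\rangle.$$

The last expression is at least $m$ unless $\langle u,w\rangle<-H/J$, which has probability at most $e^{-2J}\le\eta$. Outside that event, $\min\{H,\langle u,g^{(2)}\rangle+H/2\}\ge m$. The remaining steps of the recursion use only $y$ and are monotone, so $c_{y_2}(u)\ge b(u,\omega_1)$. This proves the claim.

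Now $4M\eta<\alpha^{14}$. By (3), there is a pair in $Q_1\times Q_2$ for which (4) holds for every member of $B(\omega_1)$, and the symmetric statement holds for every member of $B(\omega_2)$.

Because $G$ is uniform at level $j$, the program $h(\omega_2)$ is popular at $y_2$. By (4) and Lemma 4, it reproduces $B(\omega_1)$. Likewise $h(\omega_1)$ reproduces $B(\omega_2)$.

It remains to check realizability. For each $e(u,\theta)\in B(\omega_1)$, statement (4) gives $c_{y_2}(u)\ge3H/4$. Hence $\langle u,g_J\rangle\ge H/4$, where $g_J$ is the last vector of $\omega_2$. By (1), $P_{z(\omega_2)}$ reproduces $B(\omega_1)$ as well as $B(\omega_2)$. Part 3) of Lemma 1 now gives $h(\omega_1)=h(\omega_2)$. This completes the proof.

**Proof of Theorem 2:** We construct sets $G_0\supseteq G_1\supseteq\cdots\supseteq G_{J+1}$ with $G_j$ uniform at level $j$.

Below each node of level $j+1$, partition $G_j$ according to the value of $h$. Keep the class of largest conditional measure if that measure is at least $\alpha$, breaking ties by a fixed order on the finitely many answers. Otherwise keep nothing. The points kept form $G_{j+1}$.

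By Lemma 5, the classes cannot be divided into two groups that each have conditional measure at least $\alpha$. So if a class is kept, the others total less than $\alpha$. If none is kept, the classes total less than $3\alpha$; otherwise one could collect classes until their measure lay in $[\alpha,2\alpha)$, leaving at least $\alpha$. Therefore

$$\gamma(G_{J+1})\ge\tfrac12-3\alpha(J+1)>0.$$

It follows that some program $h$ is popular at the root. Take the directions $u,-u$ from part 2) of Lemma 4. The ceiling of the root is $H$, and $2^JH-s_i\ge0$. By part 1) of that lemma, $h$ reproduces both $e(u,0)$ and $e(-u,0)$, which is impossible. This completes the proof of Theorems 1 and 2.

## VII. DISCUSSION

If $a(n)$ is the worst-case number of corrections for A1 in Corollary 1, then every sound and stable algorithm needs at least $2^{(\log a(n))^{1/13}}$ for large $n$. The exponential demand of enumeration is thus forced by the requirements it meets. A richer output language cannot remove it, while giving up stability can.

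The proof used LISP only to evaluate threshold functions. It applies unchanged to linear threshold functions of $k$ Boolean variables with integer weights of total magnitude at most $k^2$. Every deterministic, sound, and stable learner for this class whose hypothesis depends only on the set of examples makes $2^{\Omega(k^{1/4})}$ mistakes on some sequence.

The result has limits. The exponents of the upper and lower bounds do not match, and the constants are far too large to say anything about small programs. The correction sequence depends on the algorithm, so the theorem does not address a user who chooses examples helpfully or at random, or an algorithm with secret random choices. Finally, it concerns the regular LISP programs and classes containing the targets of Section IV, whereas the qualitative Theorem 6 of [3] holds for every admissible class.

## APPENDIX
## BOUNDING THE SPREAD OF DELETIONS

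We use Nelson's hypercontractive inequality [15] in its two-function form [16]. If $\xi,\xi'$ are $\rho$-correlated standard Gaussian vectors, $0\le\rho\le1$, and $a,b>0$ satisfy $ab=\rho^2$, then

$$\Pr(\xi\in E,\ \xi'\in E')\le\gamma(E)^{1/(1+a)}\,\gamma(E')^{1/(1+b)}.\tag{5}$$

For $E\subseteq\mathbb R^d$ and $1\le j\le J$, define

$$\Psi_g(E)=\{\nu:\mu_{\nu,g}(E)>\eta\},\qquad\Phi_j(E)=\{g:\gamma(\Psi_g(E))>p_{j-1}/4\}.$$

Put $\Phi_0(E)=\emptyset$. These operations are monotone and commute with increasing countable unions.

**Lemma 6:** If $\gamma(E)\le p_j$, then $\gamma(\Phi_j(E))\le p_j/2$.

**Proof:** Assume $j\ge1$. Let $g,\nu,w$ be independent standard Gaussian vectors, and put

$$g'=\lambda(g+\nu/2)+\sigma w,\qquad f(g)=\Pr(g'\in E\mid g).$$

Then $g$ and $g'$ are $\lambda$-correlated. The standard Gaussian vector $(g'-\lambda g)/\sqrt{1-\lambda^2}$ is $\chi$-correlated with $\nu$, and this pair is independent of $g$. Here

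$$\chi^2=\frac{\lambda^2}{4(1-\lambda^2)}<1.$$

Fix $g\in\Phi_j(E)$ and let $q=\gamma(\Psi_g(E))$, so that $q>p_{j-1}/4$. Apply (5) with $a=\chi^2/J$ and $b=J$:

$$\eta q\le\Pr(\nu\in\Psi_g(E),\ g'\in E\mid g)\le q^{1/(1+a)}f(g)^{1/(1+J)}.$$

Since $(1+J)a/(1+a)\le\chi^2(1+1/J)$, it follows that

$$f(g)\ge\beta,\qquad\text{where }\beta=\eta^{1+J}(p_{j-1}/4)^{\chi^2(1+1/J)}.$$

Let $r=\gamma(\Phi_j(E))$. A second application of (5), with $a=b=\lambda$, gives

$$\beta r\le\Pr(g\in\Phi_j(E),\ g'\in E)\le(rp_j)^{1/(1+\lambda)}.$$

Hence $r^\lambda\le p_j\beta^{-(1+\lambda)}$.

Write $L_j=\ln(1/p_j)$. To obtain $r\le p_j/2$, it suffices that

$$(1-\lambda)L_j\ge(1+\lambda)\ln(1/\beta)+\lambda\ln2.$$

After division by $1-\lambda$, this condition takes the form

$$L_j\ge\Big(\frac{\lambda}{2(1-\lambda)}\Big)^2\Big(1+\frac1J\Big)L_{j-1}+(5+o(1))J^2.$$

We have $\lambda/(2(1-\lambda))=(2J+3)/(2J-6)$, so the coefficient of $L_{j-1}$ is $1+10/J+O(J^{-2})$. The last term is at most $L_{j-1}/J$, because $L_{j-1}\ge44J^3$. Since $L_j=(1+12/J)L_{j-1}$, the condition holds. This completes the proof.

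**Proof of Lemma 2:** First enlarge $K$ to a set $K'$, working upward from the points. At level zero, $K'$ agrees with $K$. A node $y$ of level $j+1$ belongs to $K'$ if $y\in K$ or

$$\gamma\{g:(g,y)\in K'\}>p_j/4.$$

Let $k_j$ and $k_j'$ be the measures of $K$ and $K'$ at level $j$. Markov's inequality gives $k_{j+1}'\le k_{j+1}+4k_j'/p_j$. Therefore $k_{J+1}'\le(\sum_jk_j)/\delta<1$, and the root is not in $K'$.

Next construct a closed set $R\supseteq K'$, working downward. Leave the root out of $R$. If a node is in $R$, put all of its children in $R$. If a node $y$ of level $j+1$ is not in $R$, its children in $R$ will be the nodes $(\nu,y)$ with $\nu\in E_y$, where $E_y$ is constructed to satisfy

1) $\gamma(E_y)\le p_j$ and $\Phi_j(E_y)\subseteq E_y$;
2) $E_y\supseteq\{\nu:(\nu,y)\in K'\}$;
3) $E_y\supseteq\Psi_g(E_{y'})$ if $y=(g,y')$ is not the root.

Let $E^0$ be the union of the sets required by 2) and 3). We have $y\notin K'$, either because $y$ is the root or by property 2) of its parent. So the set in 2) has measure at most $p_j/4$. If $y=(g,y')$, then $g\notin E_{y'}$, and property 1) of the parent gives $g\notin\Phi_{j+1}(E_{y'})$. So the set in 3) also has measure at most $p_j/4$. Thus $\gamma(E^0)\le p_j/2$.

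Define $E^{k+1}=E^0\cup\Phi_j(E^k)$. These sets increase, and by Lemma 6 and induction each has measure at most $p_j$. Their union $E_y$ satisfies 1)–3).

Property 1) shows that $R$ obeys Rule 1. For Rule 2, consider a node $(\nu,g,y')$. If its parent is in $R$, so is the node. Otherwise $y'\notin R$, and the premise of the rule says that $\nu\in\Psi_g(E_{y'})$. Property 3) then puts the node in $R$. Finally, property 2) gives $K\subseteq R$.

Hence $\operatorname{cl}(K)\subseteq R$, and the root is not in $\operatorname{cl}(K)$. This completes the proof.
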